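# Order Consistency for Epistatic Mixtures: An Elementary Proof by Convexity

Claude

*Autonomous unpublished manuscript*

The Bayesian information criterion (BIC) is commonly used to choose the order of a mixture, but its consistency is delicate because an overfitted mixture is not identifiable. For epistatic Gaussian mixtures, Zhang (2013) derived consistency from a reparameterization, a condition on a generalized Fisher information, and empirical process theory. This article gives a short proof that needs none of these. The setting is unchanged: the observations are independent draws from a member of the model, the dimension and the degree of interaction are fixed, the component means are bounded, and the covariance eigenvalues are bounded away from zero and infinity. A change of variables bounds a fractional moment of the maximized likelihood ratio over the densities in a finite-dimensional linear space. Taylor's theorem transfers the bound to mixtures. It follows that the BIC selects the smallest correct order with probability tending to one, with or without a prior upper bound on the order. Under identifiability, the maximum likelihood estimator at that order is consistent up to relabeling.

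KEY WORDS: Bayesian information criterion; Convex set of densities; Finite epistatic mixture; Likelihood ratio; Order estimation.

## 1. INTRODUCTION

In this article, we give an elementary proof of the main theorem of Zhang (2013, Theorem 1). The theorem concerns epistatic mixtures, which are Gaussian mixtures in which some components describe overlaps between clusters and take their parameters from the clusters involved. It asserts that the BIC recovers the number of primary clusters, and that the constrained maximum likelihood estimator recovers their parameters.

Orders that are too small are easy to exclude. The difficulty is to show that superfluous components raise the log-likelihood by less than the penalty they incur, which is a specific multiple of $\log n$. Such a component may have a vanishing weight or may merge with another component, so the usual quadratic expansion is unavailable.

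The established proofs meet this difficulty by studying the model near the true density. Keribin (2000) used derivatives up to order five together with linear independence conditions. Gassiat (2002) found a short likelihood ratio inequality that reduces the problem to an empirical process indexed by normalized scores. One must then show that these scores form a Donsker class, and this is the route taken by Zhang (2013). Gassiat and van Handel (2013) obtained almost sure consistency for location mixtures without a bound on the order, using a separate analysis of local bracketing entropy (Gassiat and van Handel 2014). Nguyen and Nguyen (2025) avoided the local analysis by applying a global entropy inequality. Their estimate of the gain in log-likelihood is $O_p(\log n)$, so their penalty must grow faster than that of the BIC.

Our argument has two steps, and neither involves the local geometry of the mixture. First, over the densities in an $N$-dimensional linear space containing the true density, the eighth root of the maximized likelihood ratio has expectation at most $4^N$, whatever the sample size. Second, Taylor polynomials of high fixed degree place every admissible Gaussian density within $O(1/n)$ of one of only $O(n^{\epsilon})$ spaces of fixed dimension. Here $\epsilon>0$ can be as small as we please, so summing over the spaces costs less than the BIC penalty. Beyond calculus and compactness, the order result uses only Fubini's theorem and the inequalities of Jensen and Markov.

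Sections 2 and 3 recall the model and the estimators. Section 4 states the results, and Section 5 discusses the sources of the ideas. All proofs are given in full in the Appendix.

## 2. MODEL SPECIFICATION

Fix the dimension $p$, the maximum degree of interaction $g\ge1$, and constants $b>0$ and $0<\delta_1<\delta_2$. Let $\mathcal Q_p$ be the set of symmetric $p\times p$ matrices with eigenvalues in $[\delta_1,\delta_2]$. Write $\phi_\theta=\phi(\cdot\,|\mu,\Sigma)$ for the Gaussian density with parameter $\theta=(\mu,\Sigma)$.

A model of order $m\ge1$ has a miscellaneous component $(\mu_0,\Sigma_0)$ and primary components $(\mu_k,\Sigma_k)$, $1\le k\le m$. Its membership patterns form the set $\Omega_{gm}=\{d\in\{0,1\}^m:|d|\le g\}$, where $|d|=\sum_kd_k$. The size $\tau_m$ of this set is strictly increasing in $m$. The pattern $d=0$ refers to the miscellaneous component, and for $d\ne0$ we put

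$$
\Sigma_d=\Big(\frac1{|d|}\sum_{k=1}^m d_k\Sigma_k^{-1}\Big)^{-1},\qquad
\mu_d=\Sigma_d\sum_{k=1}^m d_k\Sigma_k^{-1}\mu_k .
$$

The epistatic mixture density is

$$
f_\psi=\sum_{d\in\Omega_{gm}}w(d)\,\phi(\cdot\,|\mu_d,\Sigma_d),
$$

where $\psi$ collects the probability vector $w$ and the pairs $(\mu_k,\Sigma_k)$, $0\le k\le m$.

We fix any one of the six covariance parameterizations of Zhang (2013). The primary covariances are then unrestricted (EVE), equal (EEE), equal and diagonal (EED), proportional (EVA), proportional and diagonal (EVD), or spherical (EVI). Let $\Psi_m$ be the set of parameters of the chosen type with $\|\mu_k\|\le b$ and $\Sigma_k\in\mathcal Q_p$ for $0\le k\le m$. (In Zhang (2013), the restriction on component $0$ comes from the compact parameter set $\Theta_q$ of Section 4.1.) Each of the six constraints is closed, so $\Psi_m$ is compact. The value $f_\psi(\mathbf x)$ is continuous in $\psi$. Put $\mathcal G_m=\{f_\psi:\psi\in\Psi_m\}$.

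We need only one further property of the epistatic terms. Their definition gives $\Sigma_d\in\mathcal Q_p$ and $\|\mu_d\|\le gb\delta_2/\delta_1$. Hence, for every $m$, all the pairs $(\mu_d,\Sigma_d)$ lie in the compact convex set

$$
\Theta=\{\mu:\|\mu\|\le gb\delta_2/\delta_1\}\times\mathcal Q_p\subset\mathbf R^q,\qquad q=p+p(p+1)/2 .
$$

If $\mathcal N_t$ denotes the set of convex combinations of $t$ densities $\phi_\theta$ with $\theta\in\Theta$, then

$$
\mathcal G_m\subset\mathcal N_{\tau_m}. \tag{2.1}
$$

## 3. MODEL-BASED INFERENCE

Throughout, $\mathbf x_1,\mathbf x_2,\ldots$ are independent with a common density $f_0\in\bigcup_m\mathcal G_m$. The true order $m_0$ is the smallest $m$ for which $f_0\in\mathcal G_m$. For a density $f$, define

$$
l_n(f)=\sum_{i=1}^n\log f(\mathbf x_i),\qquad
L_n(f)=\prod_{i=1}^n\frac{f(\mathbf x_i)}{f_0(\mathbf x_i)} .
$$

The constrained maximum likelihood estimator $\hat\psi_m$ is any measurable maximizer of $l_n(f_\psi)$ over $\Psi_m$. The criterion of Schwarz (1978) is

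$$
\mathrm{BIC}(m)=-2\,l_n(f_{\hat\psi_m})+D_m\log n,
$$

where $D_m$ is the dimension of the model. In all six parameterizations, $D_m$ equals $\tau_m-1$ plus the number of free mean and covariance parameters, and the latter number increases with $m$. Therefore

$$
D_m-D_{m_0}\ge\tau_m-\tau_{m_0}\qquad(m>m_0). \tag{3.1}
$$

The order estimator $\hat m$ minimizes $\mathrm{BIC}(m)$ over the positive integers $m\le M$, where $m_0\le M\le\infty$. Ties may be broken by any rule. The proof in Zhang (2013) takes $M$ finite. A minimizer also exists for $M=\infty$ and $n\ge2$, because the densities are uniformly bounded and $D_m\to\infty$.

## 4. THEORETICAL PROPERTIES

We first state two likelihood ratio bounds and then the consistency theorem. The setting of Sections 2 and 3 is assumed in all three statements.

### 4.1 Likelihood Ratio Bounds

The first bound is a version of the classical compactness argument of Wald (1949). It deals with parameters that give a wrong density.

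*Proposition 4.1.* Let $F$ be a nonempty closed subset of $\Psi_m$ such that $f_\psi\ne f_0$ for all $\psi\in F$. Then there are constants $C<\infty$ and $0<\rho<1$ such that, for all $n\ge1$,

$$
E\sup_{\psi\in F}L_n(f_\psi)^{1/2}\le C\rho^n .
$$

The second bound controls overfitting.

*Proposition 4.2.* For every $\epsilon>0$, there is a constant $C_\epsilon$, depending only on $\epsilon$ and $\Theta$, such that, for all $n,t\ge1$,

$$
E\sup_{f\in\mathcal N_t}L_n(f)^{1/8}\le(C_\epsilon n^{\epsilon})^t .
$$

In particular, by Markov's inequality, the gain in log-likelihood from any fixed overfitted model is $o_p(\log n)$.

### 4.2 Order Consistency

Let $\Psi^0=\{\psi\in\Psi_{m_0}:f_\psi=f_0\}$, and let $\psi_{m_0}\in\Psi^0$ be the true parameter. We state the identifiability condition of Zhang (2013) in the form in which Appendix C of that article uses it.

(C1) Every point of $\Psi^0$ is obtained from $\psi_{m_0}$ by permuting the component labels.

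*Theorem 1.* In the setting of Sections 2 and 3, let $m_0\le M\le\infty$, and let $n\to\infty$ with $p$ and $g$ fixed. Then:

(i) $P(\hat m=m_0)\to1$.

(ii) The distance from $\hat\psi_{m_0}$ to $\Psi^0$ tends to zero in probability. In particular, under Condition (C1), $\hat\psi_{m_0}\to\psi_{m_0}$ in probability, up to a permutation of the component labels.

This contains Theorem 1 of Zhang (2013), which assumes both (C1) and a further Condition (C2).

*Remark 4.1.* Condition (C2) requires a square integrable envelope for certain score functions and a uniformly nonsingular generalized Fisher information. Its removal matters. In the reparameterization of Zhang (2013, Appendix B), suppose that two fitted components are assigned to the same true component. At the true density, the scores for their two weights coincide, so the information matrix is singular. Theorem 1 covers these configurations without separate treatment.

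*Remark 4.2.* The proof uses the structure of the models only through the compactness of $\Psi_m$, the continuity of $f_\psi$, the strict growth of $\tau_m$, and the relations (2.1) and (3.1). It therefore also applies, with $\tau_m=m$, to ordinary Gaussian mixtures with unknown means and covariances in $\Theta$.

## 5. DISCUSSION

We have obtained order consistency by enlarging small pieces of the mixture model to convex sets of densities. The bound for such a set depends only on its dimension. Vanishing weights, merging components, and linear relations among derivatives consequently play no role. Raising the degree of the Taylor polynomials raises the dimension, which affects only a constant, while it lowers the power of $n$ that competes with the penalty.

Several ingredients have earlier sources. Contracting a convex set toward a maximizer and comparing volumes is the device used by Blum and Kalai (1999) to analyze the universal portfolio of Cover (1991). The closest statistical result that we know to Lemma A.1 below is due to Compton et al. (2026, Theorem 2). They used contraction and volume to bound the local Hellinger covering numbers of the convex hull of finitely many arbitrary densities. Our lemma instead puts a Hellinger weight on the volume and bounds the likelihood ratio directly, so no passage from entropy to probability is needed. Taking square roots of likelihood ratios and averaging $f$ with $f_0$ are standard techniques (Wong and Shen 1995; van de Geer 2000). The use of high-order Taylor approximation on small cells to make an exponent arbitrarily small is familiar from Yomdin (1987).

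The argument gives $o_p(\log n)$ for the maximized log-likelihood ratio. This is enough for the BIC, but it does not identify a limiting distribution. We have not addressed the testing results in Theorems 2 and 3 of Zhang (2013).

## APPENDIX: A LEMMA AND THE PROOFS

Let $H^2(f,f_0)=\int(\sqrt f-\sqrt{f_0})^2$. For any nonnegative integrable function $u$, independence gives

$$
E\prod_{i=1}^n\Big(\frac{u(\mathbf x_i)}{f_0(\mathbf x_i)}\Big)^{1/2}=\Big(\int\sqrt{uf_0}\Big)^n. \tag{A.1}
$$

If $u$ is a density, the last integral equals $1-H^2(u,f_0)/2$.

Every partial derivative $\partial^\alpha\phi_\theta(\mathbf x)$ with respect to $\theta$ is $\phi_\theta(\mathbf x)$ times a polynomial in $\mathbf x$ whose coefficients are continuous in $\theta$. On the compact set $\Theta$, the means are bounded and the covariance eigenvalues are at most $\delta_2$. So for each multi-index $\alpha$, including $\alpha=0$, there is a constant $c_\alpha$ with

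$$
\sup_{\theta\in\Theta}|\partial^\alpha\phi_\theta(\mathbf x)|\le c_\alpha\exp\{-\|\mathbf x\|^2/(4\delta_2)\}. \tag{A.2}
$$

*Proof of Proposition 4.1.* For $\psi\in F$, let $u_{\psi,\eta}$ be the pointwise supremum of $f_{\psi'}$ over $\psi'\in F$ with $\|\psi'-\psi\|<\eta$. As $\eta\downarrow0$, these functions decrease to $f_\psi$, and by (A.2) they have a common integrable bound. Dominated convergence gives

$$
\int\sqrt{u_{\psi,\eta}f_0}\to\int\sqrt{f_\psi f_0}<1 .
$$

By compactness, there are finitely many such functions $u_1,\ldots,u_J$ with $\rho=\max_j\int\sqrt{u_jf_0}<1$ such that every $f_\psi$, $\psi\in F$, lies below one of them. Summing (A.1) over these functions gives the bound $J\rho^n$. □

The proof of Proposition 4.2 rests on the following lemma.

*Lemma A.1.* Let $V$ be a linear space of continuous integrable functions on $\mathbf R^p$, with $f_0\in V$ and $\dim V\le N$. Let $K$ be the set of probability densities in $V$. Then, for all $n\ge1$,

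$$
E\sup_{h\in K}L_n(h)^{1/8}\le4^N .
$$

*Proof of Lemma A.1.* For $f\in K$, put

$$
\bar f=(f+f_0)/2,\qquad a(f)=\exp\{-nH^2(f,f_0)/2\}\in(0,1].
$$

Since $(\sqrt f+\sqrt{f_0})^2\le2(f+f_0)$, we have

$$
\frac{f_0^2}{\bar f}=\frac{3f_0-f}{2}+\frac{(f-f_0)^2}{2(f+f_0)}
\le\frac{3f_0-f}{2}+\big(\sqrt f-\sqrt{f_0}\big)^2 .
$$

Integration and independence give $EL_n(\bar f)^{-1}\le\{1+H^2(f,f_0)\}^n\le a(f)^{-2}$. By (A.1) and Jensen's inequality, respectively,

$$
EL_n(f)^{1/2}\le a(f),\qquad EL_n(\bar f)^{-1/4}\le a(f)^{-1/2}\le a(f)^{-1}. \tag{A.3}
$$

The set $K$ is convex. It is also compact, being closed and $L_1$-bounded in a finite-dimensional space. We may assume that $K\ne\{f_0\}$. Let $\lambda$ be Lebesgue measure on the affine hull of $K$. A convex set has nonempty interior in its affine hull, so $A=\int_Ka\,d\lambda$ satisfies $0<A<\infty$.

For $h\in K$, define

$$
T_hf=\frac{h+\bar f}{2}=\frac h2+\frac{f_0}4+\frac f4 .
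$$

The map $T_h$ sends $K$ into $K$ and scales lengths by $1/4$, so its Jacobian is at least $4^{-N}$. Moreover, $T_hf\ge(h\bar f)^{1/2}$ pointwise, whence $L_n(h)\le L_n(T_hf)^2L_n(\bar f)^{-1}$. Taking eighth roots and using $yz\le(y^2+z^2)/2$, we obtain

$$
a(f)L_n(h)^{1/8}\le L_n(T_hf)^{1/4}\cdot a(f)L_n(\bar f)^{-1/8}
\le\tfrac12L_n(T_hf)^{1/2}+\tfrac12a(f)^2L_n(\bar f)^{-1/4}.
$$

Integrate over $f\in K$, and change variables in the first term on the right. This yields

$$
A\,L_n(h)^{1/8}\le\frac{4^N}{2}\int_KL_n(f)^{1/2}\,\lambda(df)+\frac12\int_Ka(f)^2L_n(\bar f)^{-1/4}\,\lambda(df).
$$

The right side does not depend on $h$, and its integrands are jointly continuous in $f$ and the data. Take the supremum over $h$ and then the expectation. By Fubini's theorem and (A.3),

$$
A\;E\sup_{h\in K}L_n(h)^{1/8}\le\frac{4^N+1}{2}\,A .
$$

Division by $A$ proves the lemma. □

*Proof of Proposition 4.2.* Fix an integer $r\ge q/\epsilon$. Since $\Theta\subset\mathbf R^q$ is bounded, there are points $\theta^{(1)},\ldots,\theta^{(J)}\in\Theta$ such that every $\theta\in\Theta$ is within $n^{-1/r}$ of one of them, with

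$$
J\le c\,n^{q/r}\le c\,n^{\epsilon}.
$$

Here $c$ depends only on $\Theta$. Given $\theta$, choose such a point $\theta^{(j)}$ and form the Taylor polynomial

$$
P_\theta=\sum_{|\alpha|<r}\frac{(\theta-\theta^{(j)})^\alpha}{\alpha!}\,\partial^\alpha\phi_{\theta^{(j)}} .
$$

By Taylor's theorem, the convexity of $\Theta$, and (A.2),

$$
|\phi_\theta-P_\theta|\le\|\theta-\theta^{(j)}\|^rB\le B/n,
$$

where $B(\mathbf x)=c'\exp\{-\|\mathbf x\|^2/(4\delta_2)\}$ and $c'$ depends only on $r$ and $\Theta$. Thus $u_\theta=P_\theta+B/n$ satisfies

$$
\phi_\theta\le u_\theta\le\phi_\theta+2B/n. \tag{A.4}
$$

It belongs to the space

$$
V_j=\operatorname{span}\{f_0,\ B,\ \partial^\alpha\phi_{\theta^{(j)}}:|\alpha|<r\},
$$

whose dimension is at most $N=r^q+2$.

Now let $f=\sum_{s=1}^tw_s\phi_{\theta_s}\in\mathcal N_t$, and put $u=\sum_{s=1}^tw_su_{\theta_s}$ and $\beta=\int B$. By (A.4), $u\ge f$ and $1\le\int u\le1+2\beta/n$. Hence $h=u/\int u$ is a density, and

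$$
L_n(f)\le\Big(\int u\Big)^nL_n(h)\le e^{2\beta}L_n(h).
$$

This density lies in one of the $J^t$ nonrandom spaces $V_{j_1}+\cdots+V_{j_t}$. Each of them contains $f_0$ and has dimension at most $Nt$. Applying Lemma A.1 to each space and summing, we obtain

$$
E\sup_{f\in\mathcal N_t}L_n(f)^{1/8}\le e^{\beta/4}J^t4^{Nt}\le(C_\epsilon n^{\epsilon})^t,
\qquad C_\epsilon=c\,4^Ne^{\beta/4}. \qquad\square
$$

*Proof of Theorem 1.* If $\hat m=m$, then $\mathrm{BIC}(m)\le\mathrm{BIC}(m_0)$. Since $f_0\in\mathcal G_{m_0}$, this implies

$$
\sup_{f\in\mathcal G_m}L_n(f)\ge n^{(D_m-D_{m_0})/2}. \tag{A.5}
$$

For each of the finitely many $m<m_0$, Proposition 4.1 applies with $F=\Psi_m$. By Markov's inequality, (A.5) then has probability at most $C\rho^nn^{D_{m_0}/4}$, which tends to zero.

For the orders $m>m_0$, take $\epsilon=1/\{32(\tau_{m_0}+1)\}$. As $\tau_m\ge\tau_{m_0}+1$, relation (3.1) gives

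$$
D_m-D_{m_0}\ge\tau_m-\tau_{m_0}\ge\frac{\tau_m}{\tau_{m_0}+1}=32\,\epsilon\,\tau_m .
$$

So (A.5) and (2.1) imply that $\sup_{f\in\mathcal N_{\tau_m}}L_n(f)^{1/8}\ge n^{2\epsilon\tau_m}$. The $\tau_m$ are distinct positive integers. Markov's inequality and Proposition 4.2 therefore give

$$
P(\hat m>m_0)\le\sum_{m>m_0}(C_\epsilon n^{-\epsilon})^{\tau_m}\le\sum_{t\ge1}(C_\epsilon n^{-\epsilon})^t\to0 .
$$

This proves (i).

For (ii), fix $\eta>0$ and let $F$ be the closed set of points of $\Psi_{m_0}$ at distance at least $\eta$ from $\Psi^0$. We may assume that $F$ is nonempty. Because $L_n(f_{\hat\psi_{m_0}})\ge1$, Markov's inequality and Proposition 4.1 give

$$
P(\hat\psi_{m_0}\in F)\le P\Big(\sup_{\psi\in F}L_n(f_\psi)\ge1\Big)\le C\rho^n\to0 .
$$

Under Condition (C1), the points of $\Psi^0$ are relabelings of $\psi_{m_0}$, and the last assertion follows. □
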